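# ONE ITERATION SUFFICES: A SHORT CONVERGENCE PROOF FOR ALTERNATING LOW-RANK AND ZEROTH-ORDER FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LMAO (Zhang et al., 2026) fine-tunes a large model by alternating a gradient step on low-rank factors with a zeroth-order step on the base weights. Its convergence proof combines a tensor moment computation, a smoothness condition coupling the two blocks, and a geometrically weighted sum over the whole run. We give a short proof that uses none of these. It examines a single iteration: the first in which the expected loss falls by at most a $1/T$ fraction of the initial gap. The theorem cannot be proved exactly as printed. Two quadratic counterexamples show that the smaller learning rate must replace the larger one in the bound, and that the stated step sizes allow non-convergence. We prove the corrected theorem with the printed constant. It follows from a more general bound that holds for every horizon and up to a sharp stability threshold.

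## 1 INTRODUCTION

Memory is a main obstacle to fine-tuning large language models. Low-Rank Adaptation (LoRA) saves memory by training two thin matrices (Hu et al., 2022), and MeZO saves it by estimating gradients from forward passes (Malladi et al., 2023). Zhang et al. (2026) alternate the two updates in a method called LMAO. Their main theoretical result, Theorem 4.9, bounds the smallest expected squared gradient norm over $T$ iterations.

The difficulty in that theorem is that the gradient noise grows with the loss, so the expected loss need not decrease. The usual remedy allows the loss to grow geometrically, cancels the growth with decreasing weights, and then controls the resulting exponential. A further lemma reconciles the two partial gradients, which are evaluated at different points.

In this paper, we remove both steps. Until the first iteration that makes little progress, the expected loss does decrease, so there is no growth to cancel. In the middle of that iteration, the full gradient is controlled by the smoothness of each block separately.

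The printed theorem is false, and our statement differs from it in two ways.

- **The denominator contains the smaller learning rate.** The original proof drops a factor of $2000$. Our bound improves by a factor of at least two on the bound with that factor restored. For equal learning rates, it is exactly the printed inequality.
- **A stability condition on the LoRA step is stated.** For the exact-gradient LoRA step in equation (2) of Zhang et al., this is the condition already imposed in their Lemma 4.3 and in the proof of their Lemma 4.8.

Section 5 shows that neither correction can be omitted.

## 2 RELATED WORK

**SGD under Expected Smoothness.** The noise model and the one-step descent inequality are due to Khaled & Richtárik (2020). They solve the resulting recursion with geometric weights, an idea they trace to Stich (2019) and others. Zhang et al. (2026) take this technique from the LoRA analysis of Malinovsky et al. (2024), while Dutta et al. (2023) unroll the recursion. We use the textbook observation that some step of a descent method makes little progress (see Nesterov, 2004), and select the first such step. Stopping an analysis before the loss becomes large is also a familiar idea (Li et al., 2023; Ma et al., 2026). Those works use random stopping times, whereas our index is deterministic. Our estimate (9) could also be obtained by summing the geometric weights exactly and applying Bernoulli's inequality, so the contribution at that step is the shorter argument.

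**Alternating and Zeroth-Order Methods.** Zhang et al. compare the two block gradients through a cross-block Lipschitz condition, following Lu et al. (2019). For deterministic two-block methods, rates that avoid a joint smoothness constant appear in Beck & Tetruashvili (2013) and Rouzban & Hosseini (2019). The moments of random directional estimators are standard (Nesterov & Spokoiny, 2017; Malladi et al., 2023). Ma et al. (2026) analyze a related hybrid method with simultaneous updates, random reshuffling and bounded variance. We know of no proof of the LMAO theorem other than the original one.

## 3 METHODOLOGY

### 3.1 Preliminaries

**LMAO.** The goal is to minimize a differentiable loss $\mathcal L(W;A,B)\ge\mathcal L^*$ over $W\in\mathbb R^{m\times n}$, $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$. As usual $1\le r<\min(m,n)$, so $mn\ge4$. We write
$$X=(A,B),\qquad f(W,X)=\mathcal L(W;A,B)-\mathcal L^*\ge0,\qquad \Delta=f(W_0,X_0).$$
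All norms are Frobenius norms. Index $1$ refers to the block $X$ and index $2$ to the block $W$. The learning rates are $\eta_1=\eta_{BA}>0$ and $\eta_2=\eta_W>0$, with minimum $\eta_{\min}$ and maximum $\eta_{\max}$. One iteration is
$$X_{t+1}=X_t-\eta_1g_t,\qquad W_{t+1}=W_t-\eta_2\hat h_t,\qquad \hat h_t=\frac1N\sum_{j=1}^N\langle h_t,z_{t,j}\rangle z_{t,j}.\tag{1}$$
Here $g_t$ is an exact or stochastic $X$-gradient at $(W_t,X_t)$, and $h_t$ is a minibatch $W$-gradient at $(W_t,X_{t+1})$. The $z_{t,j}$ are fresh independent standard Gaussian matrices. As in Definition 4.4 of Zhang et al., $\hat h_t$ is the two-point estimator in the limit $\varepsilon\to0^+$ of the perturbation scale.

**The Printed Guarantee.** Let $L_1=L_{BA}$, $L_2=L_W$ and $\alpha_i,\beta_i$ be the constants in Assumptions 4.1 and 4.2 below. Zhang et al. also assume a cross-block condition with constant $L_{qua}$. Put
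$$L_{\max}=\max(L_1,L_2,L_{qua}),\qquad \rho=\frac{L_1}{L_{\max}}\le1,\qquad \kappa_0=\frac{mn+N-1}{N}.$$
Their Theorem 4.9 assumes $\eta_{\min}/\eta_{\max}\ge1/1000$ and
$$\eta_{\max}\le\min\left(\frac1{1000\kappa_0\beta_2L_2},\ \frac{1000}{\beta_1L_1+2\kappa_0\alpha_2L_2},\ \frac4{L_1},\ \frac1{\sqrt{T(\alpha_1L_1+\kappa_0\alpha_2L_2)}}\right),\tag{2}$$
where we read $1/0$ as $\infty$. It asserts that
$$G_T:=\min_{0\le t<T}\mathbb E\|\nabla\mathcal L(W_t;A_{t+1},B_{t+1})\|^2\le\frac{6(1+\rho)^2\Delta}{\eta_{\max}T}.\tag{3}$$

### 3.2 The First Slow Iteration

Call an iteration *slow* if it lowers the expected value of $f$ by at most $\Delta/T$. Since $f$ starts at $\Delta$ and is nonnegative, one of the first $T$ iterations is slow. The first slow iteration has two useful properties:

1. It makes little progress, by definition.
2. It starts from an expected gap of at most $\Delta$, because every earlier iteration made progress.

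The second property bounds the noise in that iteration. Little progress and bounded noise together force a small gradient.

## 4 THEORY

We use two assumptions. The first consists of parts 1 and 2 of Assumption 4.1 in Zhang et al. Their cross-block condition is not needed.

**Assumption 4.1 (Block smoothness).** *For every $W$, the map $X\mapsto\nabla_Xf(W,X)$ is $L_1$-Lipschitz. For every $X$, the map $W\mapsto\nabla_Wf(W,X)$ is $L_2$-Lipschitz. Here $L_1,L_2>0$.*

**Assumption 4.2 (Expected smoothness).** *Conditionally on everything preceding their respective draws, $g_t$ has mean $\nabla_Xf(W_t,X_t)$, $h_t$ has mean $\nabla_Wf(W_t,X_{t+1})$, and*
$$\begin{aligned}\mathbb E\|g_t\|^2&\le2\alpha_1f(W_t,X_t)+\beta_1\|\nabla_Xf(W_t,X_t)\|^2,\\ \mathbb E\|h_t\|^2&\le2\alpha_2f(W_t,X_{t+1})+\beta_2\|\nabla_Wf(W_t,X_{t+1})\|^2\end{aligned}$$
*for constants $\alpha_i,\beta_i\ge0$.*

This is the blockwise form in which Zhang et al. use their Assumption 4.2 in Appendix C.6, and it gives the constants in (2) their meaning. Their exact-gradient LoRA step satisfies it with $\alpha_1=0$ and $\beta_1=1$.

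**Part of LoRA.** The first lemma describes one stochastic gradient step. We state it for a general function because (4) will also serve for the zeroth-order step.

**Lemma 4.3 (One step).** *Let $\varphi\ge0$ have an $L$-Lipschitz gradient. Fix $x$, and let $g$ satisfy $\mathbb Eg=\nabla\varphi(x)$ and $\mathbb E\|g\|^2\le2\alpha\varphi(x)+\beta\|\nabla\varphi(x)\|^2$. For $\eta>0$, put $x^+=x-\eta g$, $a=\alpha L\eta^2$ and $b=\beta L\eta$. Then*
$$\mathbb E\varphi(x^+)\le(1+a)\varphi(x)-(1-b/2)\,\eta\|\nabla\varphi(x)\|^2,\tag{4}$$
$$\eta\,\mathbb E\|\nabla\varphi(x^+)\|^2\le(1+L\eta)\left[(1+b)\,\eta\|\nabla\varphi(x)\|^2+2a\varphi(x)\right].\tag{5}$$

**Part of MeZO.** The random directions preserve the mean and multiply the second moment by a constant.

**Lemma 4.4 (Moments).** *For fixed $h\in\mathbb R^{m\times n}$, the estimator $\hat h$ in (1) satisfies $\mathbb E\hat h=h$ and $\mathbb E\|\hat h\|^2=\kappa\|h\|^2$, where $\kappa=(mn+N+1)/N$.*

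Lemma 4.7 of Zhang et al. has $\kappa_0$ in place of $\kappa$, which is the value for directions on the sphere of radius $\sqrt{mn}$. We use the Gaussian value and leave (2) as printed.

**Alternating Optimization.** The constants of Lemma 4.3 for the two steps are
$$a_1=\alpha_1L_1\eta_1^2,\qquad b_1=\beta_1L_1\eta_1,\qquad a_2=\kappa\alpha_2L_2\eta_2^2,\qquad b_2=\kappa\beta_2L_2\eta_2.$$
For a full iteration, set $a=(1+a_1)(1+a_2)-1$ and $b=\max(b_1,b_2)$.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, if $b<2$, then for every $T\ge1$,*
$$G_T\le\frac{(1+L_1\eta_1)\,C\,\Delta}{\eta_{\min}T},\qquad\text{where}\quad C=\frac{1+b}{1-b/2}\,(1+Ta)+2Ta_1.\tag{6}$$

Substituting the step sizes (2) gives the main theorem of Zhang et al. in corrected form.

**Corollary 4.6 (Convergence of LMAO).** *Let Assumptions 4.1 and 4.2 and condition (2) hold. Suppose that $\eta_1\le1/L_{\max}$ and $b_1\le\max(\rho,1/5)$. Then*
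$$\min_{0\le t<T}\mathbb E\|\nabla\mathcal L(W_t;A_{t+1},B_{t+1})\|^2\le\frac{6\left(1+\frac{L_{BA}}{L_{\max}}\right)^2\big(\mathcal L(W_0;A_0,B_0)-\mathcal L^*\big)}{\eta_{\min}T}.\tag{7}$$

The original proof also requires $\eta_1\le1/L_{\max}$, through its Lemma 4.8. For the exact-gradient LoRA step, the condition on $b_1$ is then automatic, since $b_1=L_1\eta_1\le\rho$. For a stochastic LoRA step, it is automatic once the $1000$ in the second entry of (2) is moved to the denominator, which we believe was intended. The corollary uses only the first and last entries of (2), and it allows any ratio of learning rates. Appendix A contains all proofs.

## 5 COUNTEREXAMPLES

The examples in this section satisfy all assumptions of Zhang et al., including the cross-block condition, together with (2) and $\eta_{\min}/\eta_{\max}\ge1/1000$.

**Proposition 5.1.** *For all $m,n,r,N$ as above, there are such examples of each of the following kinds.*

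1. *The hypotheses of Corollary 4.6 hold, inequality (3) fails, and $G_T\ge\Delta/(4\eta_{\min}T)$.*
2. *The learning rates are equal, $b=2$, and $G_T=1$ for all $T$. This can happen with exact gradients, and also with stochastic gradients and $\eta_1<1/L_{\max}$.*

By part 1, the bound (7) cannot be improved in general by more than an absolute constant. By part 2, the threshold $b<2$ in Theorem 4.5 is sharp, and (2) alone does not guarantee convergence.

The failure of (3) in part 1 can be located in Appendix C.6 of Zhang et al. Their recursion has the coefficient $\eta_{\max}/2000$ in front of the gradient terms, and the factor $1/2000$ is lost when the recursion is weighted and summed. Restoring it gives $12000(1+\rho)^2\Delta/(\eta_{\max}T)$. Under their ratio condition, the right side of (7) is at most half of this.

## 6 CONCLUSION

The corrected convergence theorem for LMAO follows from two one-step inequalities applied at the first slow iteration. The proof needs no weights, exponential estimate or cross-block smoothness, and it retains the printed constant.

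We inherit the idealizations of the original analysis. The perturbation scale tends to zero. The $W$-gradient is assumed unbiased after the LoRA step, which can fail if a stochastic LoRA step uses the same minibatch. Global smoothness in $(A,B)$ is also restrictive for losses that depend on $W+BA$ (see Malinovsky et al., 2024). Relaxing these conditions is left to future work.

## REFERENCES

Amir Beck and Luba Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4):2037–2060, 2013.

Aritra Dutta, El Houcine Bergou, Soumia Boucherouite, Nicklas Werge, Melih Kandemir, and Xin Li. Demystifying the myths and legends of nonconvex convergence of SGD. *arXiv:2310.12969*, 2023.

Edward J. Hu, Yelong Shen, Phillip Wallis, Zeyuan Allen-Zhu, Yuanzhi Li, Shean Wang, Lu Wang, and Weizhu Chen. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

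Ahmed Khaled and Peter Richtárik. Better theory for SGD in the nonconvex world. *arXiv:2002.03329*, 2020.

Haochuan Li, Jian Qian, Yi Tian, Alexander Rakhlin, and Ali Jadbabaie. Convex and non-convex optimization under generalized smoothness. In *NeurIPS*, 2023.

Songtao Lu, Mingyi Hong, and Zhengdao Wang. PA-GD: On the convergence of perturbed alternating gradient descent to second-order stationary points for structured nonconvex optimization. In *ICML*, 2019.

Shaocong Ma, Peiran Yu, and Heng Huang. New hybrid fine-tuning paradigm for LLMs: Algorithm design and convergence analysis framework. *arXiv:2604.09940*, 2026.

Grigory Malinovsky, Umberto Michieli, Hasan Abed Al Kader Hammoud, Taha Ceritli, Hayder Elesedy, Mete Ozay, and Peter Richtárik. Randomized asymmetric chain of LoRA: The first meaningful theoretical framework for low-rank adaptation. *arXiv:2410.08305*, 2024.

Sadhika Malladi, Tianyu Gao, Eshaan Nichani, Alex Damian, Jason D. Lee, Danqi Chen, and Sanjeev Arora. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

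Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Yurii Nesterov and Vladimir Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

Seyyed Mohammad Rouzban and Reshad Hosseini. A rate of convergence for two-block coordinate descent. *arXiv:1901.08794*, 2019.

Sebastian U. Stich. Unified optimal analysis of the (stochastic) gradient method. *arXiv:1907.04232*, 2019.

Jia Zhang, Yu Bai, Hualin Zhang, Tianshuo Chen, Zhaogeng Liu, Zhiqiang Xu, Yi Chang, and Bin Gu. Three forward, one backward: Memory-efficient full-rank fine-tuning of large models via extra forward passes. In *ICLR*, 2026.

# APPENDIX

## A CONVERGENCE ANALYSIS

### A.1 Symbol Specification

| Symbol | Definition |
|---|---|
| $\delta_t$ | $\mathbb Ef(W_t,X_t)$, so that $\delta_0=\Delta$ |
| $u_t$ | $\eta_1\,\mathbb E\lVert\nabla_Xf(W_t,X_t)\rVert^2$ |
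| $v_t$ | $\eta_2\,\mathbb E\lVert\nabla_Wf(W_t,X_{t+1})\rVert^2$ |

We quote one fact from optimization (Nesterov, 2004, Lemma 1.2.3): if $\nabla\varphi$ is $L$-Lipschitz, then $\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

### A.2 Proof of Lemma 4.3

*Proof.* Smoothness and unbiasedness give
$$\mathbb E\varphi(x^+)\le\varphi(x)-\eta\|\nabla\varphi(x)\|^2+\tfrac12L\eta^2\,\mathbb E\|g\|^2.$$
Since $\|\nabla\varphi(x^+)\|\le\|\nabla\varphi(x)\|+L\eta\|g\|$, the Cauchy–Schwarz inequality gives
$$\eta\,\mathbb E\|\nabla\varphi(x^+)\|^2\le(1+L\eta)\left[\eta\|\nabla\varphi(x)\|^2+L\eta^2\,\mathbb E\|g\|^2\right].$$
Substitute $L\eta^2\,\mathbb E\|g\|^2\le2a\varphi(x)+b\eta\|\nabla\varphi(x)\|^2$ in both. □

### A.3 Proof of Lemma 4.4

*Proof.* By rotation invariance and scaling, take $h$ to be the first unit vector of $\mathbb R^{mn}$. One summand is then $z^{(1)}z$, where $z^{(1)}$ is the first coordinate of $z$. Its mean is $h$ and its expected squared norm is $3+(mn-1)$, so its variance is $mn+1$. Averaging $N$ independent copies gives $\mathbb E\|\hat h\|^2=1+(mn+1)/N=\kappa$. □

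### A.4 Proof of Theorem 4.5

*Proof.* Apply (4) conditionally to $f(W_t,\cdot)$ and then to $f(\cdot,X_{t+1})$. By Lemma 4.4, the second step has noise constants $\kappa\alpha_2$ and $\kappa\beta_2$. Taking expectations,
$$\begin{aligned}\delta_{t+1}&\le(1+a_2)\big[(1+a_1)\delta_t-(1-b/2)u_t\big]-(1-b/2)v_t\\&\le(1+a)\delta_t-(1-b/2)(u_t+v_t).\end{aligned}\tag{8}$$
Since $f\ge0$ and $b<2$, the same applications of (4) show inductively that all these expectations are finite.

Because $\delta_0-\delta_T\le\Delta$, some $t\in\{0,\dots,T-1\}$ satisfies $\delta_t-\delta_{t+1}\le\Delta/T$. Fix the first such $t$. All earlier iterations decreased $\delta$, so $\delta_t\le\Delta$. Hence (8) gives
$$(1-b/2)(u_t+v_t)\le\delta_t-\delta_{t+1}+a\delta_t\le(1+Ta)\frac\Delta T.\tag{9}$$

At the point $(W_t,X_{t+1})$, the $W$-gradient is measured by $v_t$, and the $X$-gradient is bounded by (5) applied to $f(W_t,\cdot)$. Therefore
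$$\begin{aligned}\eta_{\min}\,\mathbb E\|\nabla f(W_t,X_{t+1})\|^2&\le v_t+(1+L_1\eta_1)\big[(1+b)u_t+2a_1\delta_t\big]\\&\le(1+L_1\eta_1)\big[(1+b)(u_t+v_t)+2a_1\Delta\big].\end{aligned}\tag{10}$$
Inserting (9) proves (6). □

**Remark.** Theorem 4.9 of Zhang et al. is stated at $(W_t,X_{t+1})$, as above, but their appendix ends with a bound at $(W_t,X_t)$. Our argument covers that point too if $\nabla_Wf$ is $M$-Lipschitz in $X$, as used in their Appendix C.5. By Cauchy–Schwarz,
$$\|\nabla_Wf(W_t,X_t)\|^2\le\left(1+\frac{M^2\eta_1}{L_1}\right)\left(\|\nabla_Wf(W_t,X_{t+1})\|^2+L_1\eta_1\|g_t\|^2\right).$$
Since $L_1\eta_1^2\,\mathbb E\|g_t\|^2\le2a_1\delta_t+bu_t$, the final bound in (10), and hence (6), holds at $(W_t,X_t)$ with $1+M^2\eta_1/L_1$ in place of $1+L_1\eta_1$.

### A.5 Proof of Corollary 4.6

*Proof.* Since $1+L_1\eta_1\le1+\rho$, it suffices to show that $b<2$ and $C\le6(1+\rho)$.

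As $mn\ge4$, we have $\kappa\le\frac32\kappa_0$. The first entry of (2) thus gives $b_2\le3/2000$. Hence $b\le\max(\rho,1/5)\le1$, and $\frac{1+b}{1-b/2}=1+\frac{3b}{2-b}\le1+3b$.

Put $p=Ta_1$. The last entry of (2) gives $p\le1$ and $Ta_2\le\frac32(1-p)$. Using $3p(1-p)\le1$,
$$1+Ta\le(1+Ta_1)(1+Ta_2)\le\tfrac12(1+p)(5-3p)\le3-\tfrac p2.$$
Consequently,
$$C\le(1+3b)\left(3-\tfrac p2\right)+2p=3+9b+\tfrac32p(1-b)\le\tfrac92+\tfrac{15}2b.$$
If $b\le1/5$, this is at most $6$. Otherwise $b\le\rho\le1$, and it is at most $6+6b\le6(1+\rho)$. □

### A.6 Proof of Proposition 5.1

*Proof.* Fix $0<\mu\le1$ and $\beta\ge1$. Take the minibatch loss
$$\tfrac\mu2\|W\|^2+\tfrac\xi2\|X\|^2,$$
where $\xi=\beta$ with probability $1/\beta$ and $\xi=0$ otherwise, independently in each iteration. Its mean is $\mathcal L=\frac\mu2\|W\|^2+\frac12\|X\|^2$, with $\mathcal L^*=0$. The assumptions hold with
$$L_1=1,\qquad L_2=\mu,\qquad \alpha_1=\alpha_2=0,\qquad \beta_1=\beta,\qquad \beta_2=1.$$
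The $W$-gradient does not depend on $X$, so we may take $L_{qua}=1/2$ and $L_{\max}=1$. Condition (2) becomes
$$\eta_{\max}\le\min\left(\frac1{1000\kappa_0\mu},\ \frac{1000}\beta,\ 4\right).$$
Both examples have $\Delta=1/2$, so (3) claims that $G_T\le12/(\eta_{\max}T)$.

*Part 1.* Let $\mu=\beta=1$, $X_0=0$ and $\|W_0\|=1$. Choose an integer $T\ge5\cdot10^5\kappa_0$, and set $\eta_1=500/T$ and $\eta_2=1/(2T)$. All the step size conditions hold. Since $\mathbb EW_t=(1-\eta_2)^tW_0$, Jensen's and Bernoulli's inequalities give
$$G_T\ge(1-\eta_2)^{2T}\ge(1-T\eta_2)^2=\frac14=\frac{\Delta}{4\eta_{\min}T}.$$
However, (3) claims that $G_T\le12/500$.

*Part 2.* Let $\mu=1/(2000\kappa_0)$, $W_0=0$, $\|X_0\|=1$ and $\eta_1=\eta_2=2/\beta$. Then (2) holds for every $T$, and $b=b_1=2$. We have $W_t=0$ and $X_{t+1}=(1-\eta_1\xi_t)X_t$, where
$$\mathbb E(1-\eta_1\xi_t)^2=1-2\eta_1+\beta\eta_1^2=1.$$
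Thus $G_T=1$ for all $T$, while (3) claims that $G_T\le6\beta/T$. The choice $\beta=1$ gives exact gradients, and $\beta=4$ gives $\eta_1=1/2<1/L_{\max}$. □

Central differences are exact for quadratics, and the $W$-gradient here does not depend on $\xi$. Both examples therefore also apply to the pseudocode of LMAO, with any $\varepsilon>0$ and a shared minibatch.
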